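\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\re}{\operatorname{Re}}

\title{Optimal Forecasting of Linear Dynamical Systems:\\ Sharp Rates in Look-back, Memory and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of the TiDE forecaster shows that a linear auto-regressive model trained on $N$ roll-outs has excess risk $\eps+O(\log(1/\eps)\sqrt{\log(1/\delta)/N})$ against linear dynamical systems (LDS) whose transition matrix is positive semidefinite with a constant spectral gap. We determine the minimax excess risk of this problem up to constant factors, jointly in the sample size, look-back, sequence length $T$, spectral gap, dimensions and confidence. A linear model trained in polynomial time attains it. The result allows a zero gap, and it covers non-normal transition matrices with numerical range in a Stolz region. With no gap and full look-back, the dimension-free rate is $\min\{1,\sqrt{\log(e+\log T/\sqrt N)/N}\}$. In the worst case over dimensions, long memory therefore has no statistical cost until $T$ is exponential in $\sqrt N$.
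\end{abstract}

\section{Introduction}

A forecaster with a long look-back can capture slow dynamics, but it has more coefficients to learn. Linear dynamical systems are the basic setting in which to quantify this trade-off. To explain the strength of linear forecasters, \citet{das} compared a linear auto-regressive model with the best LDS predictor whose transition matrix satisfies $0\preceq A\preceq\gamma I$, for a constant $\gamma<1$. Given $N$ independent bounded roll-outs and a look-back of $k=\Theta(\log(1/\eps))$, their main theorem bounds the excess risk, with probability $1-\delta$, by
\begin{equation}\label{eq:tide}
\eps+O\Big(\log(1/\eps)\sqrt{\log(1/\delta)/N}\Big).
\end{equation}
The hidden constants grow polynomially in $1/(1-\gamma)$. Spectral filtering \citep{hsz} allows $\gamma=1$, with a bound of order $N^{-1/2}$ times a polynomial in the dimensions and in $\log T$.

Here we find the best bound that any method can have in this problem. Our \emph{contributions} are the following.
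\begin{itemize}
\item We give the minimax excess risk for every look-back, sequence length, sample size and dimension, and every $\gamma\in[1/2,1]$ (Theorem~\ref{thm:main}). The lower bound applies to all learners, including non-linear ones.
\item We attain this risk by constrained least squares over a linear model. Under the assumptions of \eqref{eq:tide}, its excess risk is
\begin{equation}\label{eq:new}
O\Big(\eps+\min\Big\{\frac1{\sqrt N},\frac{n\log(e/\eps)}N\Big\}+\frac{\log(1/\delta)}N\Big),
\end{equation}
where $n$ is the input dimension.
\item We remove the spectral gap and weaken the symmetry assumption. For $\gamma=1$ and full look-back, the number of roll-outs needed for a small excess risk $\eps$, in the worst case over dimensions, is
\[
\Theta\big(\eps^{-2}\log(e+\eps\log T)+\eps^{-1}\log(1/\delta)\big).
\]
\end{itemize}

\section{Background and Related Work}

Guarantees for LDS prediction concern either a \emph{batch} of independent roll-outs or a \emph{single trajectory}.

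In the batch setting, the closest results are \eqref{eq:tide} and Theorem~2 of \citet{hsz}, who introduced the LDS predictor used below. For $0\preceq A\preceq I$ they obtain $\eps+\tilde O(\mathrm{poly}(n,m,d,\log T,\log(1/\eps)))/\sqrt N$, where $m$ and $d$ are the output and hidden dimensions. Their loss is averaged over time. For bounded sequences and zero initial state, our upper bound covers that loss too: cut each roll-out at a uniformly random time and pad it on the left with zeros. \citet{racz} prove length-independent bounds for deep state-space models under norm and stability constraints.

On a single trajectory, spectral filtering has been extended to Kalman filters \citep{slip} and to asymmetric systems \citep{general,usp,dogariu}. Recent developments include \citet{second}, \citet{pai} and \citet{ranmilo}, and short contexts are studied by \citet{length}. These papers bound a cumulative loss, so that one parameter serves as both sequence length and sample size. In our problem these parameters are separate and the data distribution is arbitrary.

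Several of our tools come from earlier work. The estimator is a vector-valued, windowed version of the single-pole atomic norm method of \citet{shah}. The rate $\sqrt{\log(eJ/\sqrt N)/N}$ for convex aggregation of $J>\sqrt N$ scalar functions is due to \citet{tsyagg}. \citet{lecue} proved that empirical risk minimization attains it, using Maurey's sampling argument; see also \citet{bellec}. We adapt that argument to feature groups of unbounded dimension alongside a linear component, using offset complexities as in \citet{liang}. Polynomial approximation of exponentials on dyadic scales is classical \citep{rokhlin}. Our lower bound rests on an interpolation lemma in the spirit of the theorem of \citet{gm} on lacunary powers. It requires many poles per scale, a finite window, and no loss in the number of scales.

\section{Problem Setting}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the standard basis vectors. The numerical range of a square matrix is $W(A)=\{w^*Aw:w\in\CC^d,\ \|w\|=1\}$. Two constants $c\ge1$ and $\kappa\ge1$ are fixed throughout. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $c$ and $\kappa$, except where we say that $\gamma$ is constant.

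\subsection{Forecasting against Linear Dynamical Systems}

An example consists of $X=(x_1,y_1,\dots,x_{T-1},y_{T-1},x_T)$ and $Y=y_T$, where $x_t\in\R^n$, $y_t\in\R^m$ and $\|x_t\|,\|y_t\|\le c$. The sample $S$ contains $N$ independent examples from an arbitrary distribution $\Dc$. Put $\ell_\Dc(h)=\E\|h(X)-Y\|^2$ and $\|h\|_\Dc^2=\E\|h(X)\|^2$, and let $\ell_S$ be the empirical loss. We index inputs by lag: $u_i=x_{T-i}$.

\begin{definition}[LDS predictor]
Real matrices $\Theta=(A,B,C,D)$ define the predictor
\[
h_\Theta(X)=y_{T-1}+(CB+D)u_0-Du_1+\sum_{i=1}^{T-1}C(A^i-A^{i-1})Bu_i .
\]
The class $\Hc$ consists of all $h_\Theta$, of any hidden dimension, with $\|B\|_F,\|C\|_F,\|D\|_F\le c$ and
\[
W(A)\subseteq\Omega:=\{z\in\CC:\ |z|\le\gamma,\ |1-z|\le\kappa(1-|z|)\}.
\]
\end{definition}

For $\kappa=1$ we have $\Omega=[0,\gamma]$, and the condition reads $0\preceq A\preceq\gamma I$. This is the class of \citet{das}. For $\kappa>1$, the matrix $A$ may be non-normal and have complex eigenvalues. If $\gamma<1$ is constant, then $\kappa=(1+\gamma)/(1-\gamma)$ admits every $A$ with $\|A\|\le\gamma$. We take $\gamma\in[1/2,1]$. The upper bound for $\gamma=1/2$ also covers smaller $\gamma$.

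\begin{definition}[Minimax excess risk]
Let $1\le k\le T-1$. A learner with look-back $k$ maps $S$, possibly at random, to an arbitrary measurable function $\hat h$ of $(x_{T-k},y_{T-k},\dots,x_{T-1},y_{T-1},x_T)$. Let $\Ec$ be the infimum of all $\eps\ge0$ for which some such learner satisfies, for every $\Dc$,
\[
\Pr\Big[\ell_\Dc(\hat h)-\inf_{h\in\Hc}\ell_\Dc(h)>\eps\Big]\le\delta .
\]
\end{definition}

\section{Model}\label{sec:model}

The model is linear in $(u_0,\dots,u_k,y_{T-1})$, like that of \citet{das}. We change the constraint on its coefficients.

\subsection{Encoding}

For a pole $z\in\CC$, summarize the look-back by the exponential moving average
\[
v(z)=\sum_{i=1}^k(1-z)z^{i-1}u_i\in\CC^n .
\]
For $|z|<1$ we have $\|v(z)\|\le c|1-z|/(1-|z|)$, and $v(1)=0$. Hence $\|v(z)\|\le c\kappa$ on $\Omega$. Fix a set $\Lambda\subset\Omega$ of $O(k^4N^2)$ poles such that every point of $\Omega$ is within $1/(k^2N)$ of $\Lambda$.

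\subsection{Decoding}

Let $\Gc_m$ be the set of finite sums
\begin{equation}\label{eq:G}
g(X)=E_0u_0+E_1u_1+\sum_l\re\big(M_lv(z_l)\big),\qquad
\|E_0\|_F+\|E_1\|_F+\sum_l\|M_l\|_F\le1,
\end{equation}
with $E_0,E_1\in\R^{m\times n}$, $M_l\in\CC^{m\times n}$ and $z_l\in\Omega$. This set is convex and symmetric, and its members satisfy $\|g(X)\|\le c\kappa$. The hypothesis class is
\[
\hat\Hc=\{y_{T-1}+6c^2g:\ g\text{ has the form \eqref{eq:G} with all }z_l\in\Lambda\}.
\]

{\bf Training.} The learner returns any $\hat h\in\hat\Hc$ with $\ell_S(\hat h)\le\min_{\hat\Hc}\ell_S+1/N$. This is a convex group Lasso problem of polynomial size, so it can be solved in polynomial time.

\section{Theoretical Results}

Let $\tau=1/(1-\gamma)\in[2,\infty]$. For $q\ge1$, define
\[
\nu(q)=q\log_2\big(1+\min\{\tau,k/q\}\big),\qquad L=\nu(1)=\log_2(1+\min\{\tau,k\}).
\]
Up to constants, $L$ counts the time scales in the window, and $\nu(q)$ counts the features per input coordinate used at accuracy $e^{-q}$. The function $\nu(q)$ is nondecreasing, $\nu(q)/q$ is nonincreasing, and $1\le\nu(q)\le k/\log2$. Set
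\[
\beta=\max_{0\le\alpha\le\gamma}(\alpha^k-\alpha^{T-1}),\qquad
\psi=\begin{cases}
\dfrac nN\,\nu\Big(\log\dfrac{e\sqrt N}{nL}\Big),& nL\le\sqrt N,\\[3mm]
\sqrt{\dfrac1N\log\Big(e+\dfrac L{\sqrt N}\Big)},& nL>\sqrt N .
\end{cases}
\]
We always have $\psi\ge1/N$. In the first case $\psi\le N^{-1/2}$, because $\nu(q)\le qL$ and $x\log(e/x)\le1$ on $(0,1]$.

\begin{theorem}[Minimax excess risk of LDS forecasting]\label{thm:main}
For all $N,n,m\ge1$, $1\le k\le T-1$, $\gamma\in[1/2,1]$ and $\delta\in(0,1/4]$,
\[
\Ec\asymp\min\Big\{1,\ \beta+\psi+\frac{\log(1/\delta)}N\Big\}.
\]
The learner of Section~\ref{sec:model} attains the upper bound. The constant in the lower bound is absolute.
\end{theorem}

Appendix~\ref{app:upper} proves the upper bound and Appendix~\ref{app:lower} the lower bound. We first describe some consequences.

{\bf Constant gap.} Let $\gamma<1$ be constant and $k=\min\{T-1,\lceil\log(1/\eps)/\log(1/\gamma)\rceil\}$. Then $L=O(1)$, $\beta\le\eps$ and $\nu(q)=O(\log(e/\eps))$, which gives \eqref{eq:new}. Compared with \eqref{eq:tide}, the term $N^{-1/2}$ loses both of its logarithmic factors, and a fast rate holds in low dimension.

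{\bf No gap.} Let $\gamma=1$ and $k=T-1$, so that $\beta=0$ and $L=\log_2T$. At constant confidence, the worst case over dimensions is
\[
\Ec\asymp\min\Big\{1,\sqrt{\log(e+\log T/\sqrt N)/N}\Big\}.
\]
Solving for $N$, with the confidence term included, gives the sample complexity in the introduction. The rate is $N^{-1/2}$ for all $T\le e^{\sqrt N}$. No vanishing bound holds uniformly in $T$, since a small constant excess risk already requires order $\log\log T$ examples.

{\bf Dimensions.} The output and hidden dimensions do not affect the rate. The input dimension affects it only while $n\le\sqrt N/L$.

{\bf Context size.} If $T-1\ge2k$, then $\gamma^k/4\le\beta\le\gamma^k$; for the lower bound take $\alpha^k=\gamma^k/2$. On long sequences, every architecture therefore needs a look-back of order $\tau\log(1/\eps)$ to guarantee a small excess risk $\eps$.

\section{Conclusion}

We have determined the minimax excess risk in the LDS forecasting problem of \citet{das}, and shown that a linear model attains it at every look-back. The required context grows linearly in the memory $\tau$, while the dimension-free sample complexity grows at most like $\log\log\tau$.

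The theorem concerns one-step prediction under worst-case bounded distributions. Stationarity or a noise model may permit shorter contexts. We have not determined the optimal dependence on $c$ and $\kappa$.

\appendix

\section{Analysis of the Model under Linear Dynamical Systems}\label{app:upper}

We first show that $\hat\Hc$ approximates $\Hc$. We then bound a localized Rademacher complexity of $\Gc_m$, and convert it into a generalization bound. All losses in $\hat\Hc$ are $O(1)$, so we may assume $\psi\le1$.

Write $R_Nf=N^{-1}\sum_{i=1}^N\sigma_if(X_i,Y_i)$, with independent uniform signs $\sigma_i$, and write $\E_S$ for the sample mean. We use four published results.
\begin{enumerate}
\item[(F1)] \citep[matrix-valued form]{cp} For matrices $G_i$ of a common size,
\[
\Big\|\sum_iG_i\otimes A^i\Big\|\le(1+\sqrt2)\max_{z\in W(A)}\Big\|\sum_iG_iz^i\Big\|.
\]
\item[(F2)] \citep[Theorem 2.1, applied to $\sigma f$]{bbm} Suppose $|f|\le a$ and $\E f^2\le\rho$ for all $f$ in a class. Then $Z=\sup_fR_Nf$ satisfies $Z\le4\E Z+\sqrt{2\rho t/N}+3at/N$ with probability at least $1-e^{-t}$.
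\item[(F3)] \citep[contraction lemma]{mz} If $\phi:\R\to\R$ is $a$-Lipschitz and $\Phi$ is any functional, then
$\E\sup_f[R_N(\phi\circ f)-\Phi(f)]\le\E\sup_f[aR_Nf-\Phi(f)]$.
\item[(F4)] \citep[Theorem 3.3]{bbm} Let $a\ge1$. Suppose $|f|\le a$ and $\E f^2\le a\E f$ for all $f$ in a class, and $\E\sup\{R_Nf:\E f\le r\}\le a\sqrt{r\psi}$ for all $r\ge\psi$. Then, with probability at least $1-\delta$, every $f$ satisfies $\E f\le2\E_Sf+K_a(\psi+\log(1/\delta)/N)$, where $K_a$ depends only on $a$.
\end{enumerate}

\subsection{Approximation}

\begin{proposition}[Approximating an LDS by moving averages]\label{prop:approx}
For every $h\in\Hc$ there is $\tilde h\in\hat\Hc$ with $\|h(X)-\tilde h(X)\|\le3c^3(\kappa\beta+1/N)$ for all $X$. Consequently,
\[
\min_{\hat\Hc}\ell_\Dc-\inf_\Hc\ell_\Dc\lesssim\beta+1/N .
\]
\end{proposition}

\begin{proof}
We claim that there are finitely many $z_l\in\Omega$ and $M_l\in\CC^{m\times n}$ with
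\begin{equation}\label{eq:atoms}
CA^iB=\sum_lM_lz_l^i\quad(0\le i<T),\qquad\sum_l\|M_l\|_F\le3c^2 .
\end{equation}
The sequences with such a representation form the convex hull of the compact set $\{(Mz^i)_{i<T}:\|M\|_F\le3c^2,\ z\in\Omega\}$. This hull is compact, so it suffices to compare real linear functionals.

Each functional has the form $(Q_i)\mapsto\re\sum_i\operatorname{tr}(G_i^\top Q_i)$. Its maximum over the hull is $3c^2\max_{z\in\Omega}\|\sum_iG_iz^i\|_F$. Stack the rows of $C$ into a vector $\mathbf c$ and the columns of $B$ into a vector $\mathbf b$. Both have norm at most $c$. At $(CA^iB)_i$ the functional equals $\re\,\mathbf c^\top(\sum_iG_i\otimes A^i)\mathbf b$, which by (F1) does not exceed that maximum. This proves \eqref{eq:atoms}.

Substitute \eqref{eq:atoms} into $h_\Theta$. For $z\in\Omega$,
\[
\sum_{i=k+1}^{T-1}|1-z||z|^{i-1}\le\kappa(|z|^k-|z|^{T-1})\le\kappa\beta .
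\]
Deleting the lags above $k$ therefore changes the prediction by at most $3c^3\kappa\beta$. On the closed unit disc, $\|v'(z)\|\le c\sum_{i\le k}(2i-1)=ck^2$. Moving each $z_l$ to its nearest point in $\Lambda$ thus changes the prediction by at most $3c^3/N$. The result lies in $\hat\Hc$, since $\|CB+D\|_F+\|D\|_F+3c^2\le6c^2$. The risk bound follows because predictions and labels are $O(1)$.
\end{proof}

\subsection{Rademacher Complexity}

A \emph{$(p,J,b)$-splitting} of $\Gc_m$ consists of feature maps $\varphi(X)\in\R^p$ and $V_1(X),\dots,V_J(X)$ with two properties. Each $V_j$ takes values in a Euclidean unit ball, of any dimension. Every $g\in\Gc_m$ can be written with real matrices as
\[
g=Q_0\varphi+\sum_{j=1}^JQ_jV_j,\qquad\sum_{j=1}^J\|Q_j\|_F\le b .
\]

\begin{lemma}[Splitting by time scale]\label{lem:split}
The class $\Gc_m$ has
\begin{enumerate}
\item[(i)] a $(0,O(L),O(1))$-splitting, and
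\item[(ii)] an $(O(n\nu(q)),O(L),O(e^{-q}))$-splitting for each real $q\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $q>k$, then $\nu(q)\ge k$, and (ii) holds with $\varphi=(u_0,\dots,u_k)$ and $V_1=0$. So let $1\le q\le k$. We cover $\Omega$ by $J\lesssim\nu(q)/q\le L$ discs such that $\|v\|\le K_1e^q$ on each concentric disc of twice the radius, where $K_1=c(4\kappa+1)$.

The first disc has centre $1$ and radius $q/(2k)$. It contains all $z\in\Omega$ with $1-|z|\le q/(2\kappa k)$. On its double, $\|v(z)\|\le c((1+q/k)^k-1)\le ce^q$.

The remaining points have $1-|z|\ge1/(2\kappa\min\{\tau,k/q\})$. They lie in $O(\nu(q)/q)$ dyadic layers $\{z\in\Omega:t\le1-|z|\le2t\}$. Such a layer is within distance $2\kappa t$ of $1$, so it is covered by $O(\kappa^2)$ discs of radius $t/4$ centred in the layer. On their doubles, $1-|z|\ge t/2$ and $|1-z|\le(2\kappa+1/2)t$. Hence $\|v(z)\|\le K_1$ there.

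For disc $j$, with centre $a_j$ and radius $r_j$, expand
\[
v(a_j+2r_j\zeta)=\sum_{i=0}^kv_{ji}\zeta^i .
\]
Parseval's identity on $|\zeta|=1$ gives $\sum_i\|v_{ji}\|^2\le(K_1e^q)^2$. Let $V_j$ list the real and imaginary parts of all the $v_{ji}$, divided by $K_1e^q$. A point of disc $j$ has $|\zeta|\le1/2$. For any matrix $M$ and integer $i_0\ge0$, it follows that
\[
\re\sum_{i\ge i_0}\zeta^iMv_{ji}=QV_j\quad\text{for some $Q$ with}\quad\|Q\|_F\le2K_1e^q2^{-i_0}\|M\|_F .
\]

Assign each pole in \eqref{eq:G} to a disc containing it, and sum these bounds. For (i), take $q=1$ and $i_0=0$, and add $u_0/c$ and $u_1/c$ as two further maps $V_j$. For (ii), take $i_0=\lceil3q\rceil$, so that $e^q2^{-i_0}\le e^{-q}$. Let $\varphi$ list $u_0$, $u_1$ and the real and imaginary parts of all $v_{ji}$ with $i<i_0$. Its dimension is at most $2n+2nJi_0\lesssim n\nu(q)$.
\end{proof}

\begin{lemma}[Offset complexity of a splitting]\label{lem:offset}
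Suppose $\Gc_m$ has a $(p,J,b)$-splitting with $0<b\lesssim1$. For an integer $s\ge1$, put
\[
\rho=\frac pN+\frac b{\sqrt N}+\frac{b^2}s+\frac{s\log(e+eJ/s)}N .
\]
Then, for every function $\xi(X,Y)\in\R^m$ with $\|\xi\|\le1$ and every $\lambda\in(0,1]$,
\[
\E\sup_{g\in\Gc_m}\big[R_N\langle\xi,g\rangle-\lambda\|g\|_\Dc^2\big]\lesssim\rho/\lambda .
\]
\end{lemma}

\begin{proof}
For a multiset $\mathbf j=\{j_1,\dots,j_s\}$ of indices in $\{1,\dots,J\}$, let $\Gc_{\mathbf j}$ consist of the functions
\[
Q_0\varphi+\frac bs\sum_{i=1}^sU_iV_{j_i},\qquad\|U_i\|_F\le1,\qquad\sup_X\|Q_0\varphi(X)\|\le c\kappa+b .
\]
Each such class is convex, contains $0$, and is bounded by $O(1)$. The number of multisets is $\binom{J+s-1}s\le(e+eJ/s)^s\le e^{N\rho}$. Define
\[
Z_{\mathbf j}=\sup\{R_N\langle\xi,g\rangle:g\in\Gc_{\mathbf j},\ \|g\|_\Dc^2\le\rho\},\qquad Z=\max_{\mathbf j}Z_{\mathbf j}.
\]

\emph{One multiset.} Let $\tilde\varphi$ list an orthonormal basis, in $L_2(\Dc)$, of the span of the coordinates of $\varphi$. Let $V_j^\perp$ be the result of subtracting from each coordinate of $V_j$ its projection on this span. Then $\E\|\tilde\varphi\|^2\le p$ and $\E\|V_j^\perp\|^2\le1$. Every $g\in\Gc_{\mathbf j}$ equals $\tilde Q\tilde\varphi+\frac bs\sum_iU_iV_{j_i}^\perp$ almost surely, and orthogonality gives $\|\tilde Q\|_F\le\|g\|_\Dc$. Any feature vector $w$ satisfies $\E\|R_N(\xi w^\top)\|_F\le(\E\|w\|^2/N)^{1/2}$. By Cauchy--Schwarz,
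\[
\E Z_{\mathbf j}\le\sqrt{\rho p/N}+b/\sqrt N\le2\rho .
\]

\emph{All multisets.} Apply (F2) with $t+N\rho$ in place of $t$, and take a union bound. Since $N\rho\ge1$, we get $Z\lesssim\rho(1+t)$ with probability at least $1-e^{-t}$. Hence $\E Z^2\lesssim\rho^2$. Scaling any $g\in\Gc_{\mathbf j}$ towards $0$ shows that
\begin{equation}\label{eq:scale}
R_N\langle\xi,g\rangle\le Z\Big(1+\frac{\|g\|_\Dc}{\sqrt\rho}\Big)\le Z+\frac{Z^2}{4\lambda\rho}+\lambda\|g\|_\Dc^2 .
\end{equation}

\emph{Maurey sampling.} Fix the sample and the signs, and let $g=Q_0\varphi+\sum_jQ_jV_j\in\Gc_m$. Then $\|Q_0\varphi\|\le c\kappa+b$ everywhere. Choose a probability vector $\pi$ with $\pi_j\ge\|Q_j\|_F/b$, and draw $j_1,\dots,j_s$ independently from it. The function
\[
\bar g=Q_0\varphi+\frac1s\sum_{i=1}^s\frac{Q_{j_i}V_{j_i}}{\pi_{j_i}}
\]
lies in $\Gc_{\mathbf j}$. Over this draw, $\bar g$ has mean $g$, and $\|\bar g\|_\Dc^2$ has mean at most $\|g\|_\Dc^2+b^2/s$. Averaging \eqref{eq:scale} for $\bar g$ gives
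\[
R_N\langle\xi,g\rangle-\lambda\|g\|_\Dc^2\le Z+\frac{Z^2}{4\lambda\rho}+\rho .
\]
Take the supremum over $g$ and then the expectation.
\end{proof}

\begin{proposition}[Localized complexity of the model]\label{prop:complexity}
For every $m$, every $\xi$ with $\|\xi\|\le1$, and every $\lambda\in(0,1]$,
\begin{align}
\E\sup_{g\in\Gc_m}\big[R_N\langle\xi,g\rangle-\lambda\|g\|_\Dc^2\big]&\lesssim\psi/\lambda,\label{eq:lin}\\
\E\sup_{g\in\Gc_m}\big[R_N(\|g\|^2)-\lambda\|g\|_\Dc^2\big]&\lesssim\psi/\lambda.\label{eq:quad}
\end{align}
\end{proposition}

\begin{proof}
For \eqref{eq:lin}, we show that Lemma~\ref{lem:offset} applies with $\rho\lesssim\psi$.

If $nL\le\sqrt N$, use Lemma~\ref{lem:split}(ii) with $q=\log(e\sqrt N/(nL))$, and take $s=\lceil nL\rceil$. Then $p/N\lesssim\psi$, $b\lesssim nL/\sqrt N$ and $J\lesssim s$. The last three terms of $\rho$ are therefore $O(nL/N)$, and $nL/N\le\psi$.

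If $nL>\sqrt N$, use Lemma~\ref{lem:split}(i) and take $s=\lceil1/\psi\rceil\le2/\psi$. The first three terms of $\rho$ are $O(\psi)$. With $x=L/\sqrt N$ we have $J/s\lesssim x\sqrt{\log(e+x)}$. Hence $\log(e+eJ/s)\lesssim\log(e+x)=N\psi^2$, and the last term is $O(\psi)$ too.

For \eqref{eq:quad}, take $g$ as in \eqref{eq:G}. Let $w_a$ be the sum of the Euclidean norms of the $a$-th rows of $E_0$, $E_1$ and all the $M_l$. Minkowski's inequality gives $\sum_aw_a^2\le1$. The $a$-th coordinate of $g$ equals $w_ag_a$ for some $g_a\in\Gc_1$. Therefore
\[
R_N(\|g\|^2)-\lambda\|g\|_\Dc^2=\sum_aw_a^2\big[R_N(g_a^2)-\lambda\|g_a\|_\Dc^2\big]\le\sup_{f\in\Gc_1}\big[R_N(f^2)-\lambda\|f\|_\Dc^2\big],
\]
because the supremum is nonnegative. Squaring is $2c\kappa$-Lipschitz on the range of $\Gc_1$. Apply (F3), and then \eqref{eq:lin} with $m=1$, $\xi=1$ and $\lambda/(2c\kappa)$ in place of $\lambda$.
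\end{proof}

\subsection{Generalization}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $h^\circ$ minimize $\ell_\Dc$ over the compact convex class $\hat\Hc$. For $h\in\hat\Hc$, write $h-h^\circ=K_2g$ with $K_2=12c^2$ and $g\in\Gc_m$. The excess loss is
\[
f_h=\|h-Y\|^2-\|h^\circ-Y\|^2=K_2^2\|g\|^2+2K_2\langle h^\circ-Y,g\rangle .
\]
First-order optimality of $h^\circ$ gives $\E\langle h^\circ-Y,g\rangle\ge0$, so $\E f_h\ge\|g\|_\Dc^2$. Since $|f_h|\lesssim\|g\|\lesssim1$, we also have $\E f_h^2\lesssim\E f_h$.

Apply Proposition~\ref{prop:complexity}, with $\xi$ a constant multiple of $h^\circ-Y$. For every $\lambda\in(0,1]$,
\[
\E\sup\{R_Nf_h:\E f_h\le r\}\lesssim\lambda r+\psi/\lambda .
\]
For $r\ge\psi$, the choice $\lambda=\sqrt{\psi/r}$ verifies the remaining hypothesis of (F4). Since $\E_Sf_{\hat h}\le1/N\le\psi$, with probability at least $1-\delta$ we have
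\[
\ell_\Dc(\hat h)-\ell_\Dc(h^\circ)\lesssim\psi+\log(1/\delta)/N .
\]
Adding the bound of Proposition~\ref{prop:approx} completes the proof.
\end{proof}

\section{Lower Bounds}\label{app:lower}

All constructions below use $c=\kappa=1$, so they are admissible for every $c,\kappa\ge1$. We first construct bounded inputs that prescribe the responses of many poles at once. We then use them to embed a testing problem.

\subsection{Interpolation}

For $w\in\R^k$, write $v_w(\alpha)=\sum_{i=1}^k(1-\alpha)\alpha^{i-1}w_i$.

\begin{lemma}[Interpolation with bounded inputs]\label{lem:interp}
Let $K=1400$. For every integer $q\ge1$ there are $P\asymp\nu(q)$ poles $\alpha_1,\dots,\alpha_P\in[0,\gamma]$ with the following property. For each $\sigma\in[-1,1]^P$, some $w\in[-1,1]^k$ satisfies $v_w(\alpha_a)=K^{-q}\sigma_a$ for all $a$.
\end{lemma}

\begin{proof}
If $k\le2$, the single pole $0$ suffices. If $k\ge3$ and $q>k/3$, the claim follows from the claim for $\lfloor k/3\rfloor$, since both values of $\nu$ are of order $k$. So assume $3q\le k$.

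\emph{One scale.} For $1\le a\le q$, let $t_a=\frac14+\frac a{4q}$ and
\[
G_a(t)=\frac1{(t_a(1-t_a))^q}\prod_{a'\ne a}\frac{t-t_{a'}}{t_a-t_{a'}},\qquad F_a(t)=(t(1-t))^qG_a(t).
\]
Then $F_a(t_{a'})=\mathbf 1[a=a']$. We have $t_a(1-t_a)\ge3/16$ and
\[
\prod_{a'\ne a}|t_a-t_{a'}|=\frac{(a-1)!\,(q-a)!}{(4q)^{q-1}}\ge\frac{(q-1)!}{(8q)^{q-1}}\ge(8e)^{-q}.
\]
Let $\|G\|_1$ be the sum of the absolute values of the coefficients of $G$. This norm is submultiplicative, so $\|G_a\|_1\le(\frac{16}3\cdot\frac32\cdot8e)^q\le175^q$. Hence
\begin{equation}\label{eq:coef}
\sum_a\|G_a\|_1\le350^q .
\end{equation}

\emph{Many scales.} Put $R=3500$ and $J=1+\lfloor\log_R\min\{\tau/2,k/(3q)\}\rfloor$. For $0\le j<J$, set $\alpha_{ja}=t_a^{1/R^j}$. There are $P=qJ\asymp\nu(q)$ such poles, and
\[
\alpha_{ja}\le2^{-1/R^j}\le1-\frac1{2R^j}\le\gamma .
\]
Write $F_a(t)/(1-t)=\sum_{r=q}^{3q-2}f_{ar}t^r$. Let $w^{ja}_i=f_{ar}$ for $rR^j<i\le(r+1)R^j$, and let the other entries of $w^{ja}$ be zero. The support of $w^{ja}$ lies in $(qR^j,3qR^j]\subseteq[1,k]$, and these intervals are disjoint for distinct $j$. Telescoping within each block gives
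\[
v_{w^{ja}}(\alpha)=F_a(\alpha^{R^j}).
\]
Also $\|w^{ja}\|_\infty\le2^q\|G_a\|_1$.

Consider the $P\times P$ matrix
\[
\Gamma_{(j',a'),(j,a)}=v_{w^{ja}}(\alpha_{j'a'})=F_a\big(t_{a'}^{R^{j-j'}}\big).
\]
Its diagonal blocks are identity matrices. For the other blocks, put $t=t_{a'}^{R^{j-j'}}$. If $j>j'$, then $t\le2^{-R^{j-j'}}\le R^{-(j-j')}$. If $j<j'$, then $1-t\le R^{j-j'}\log4$. In both cases $t(1-t)\le2R^{-|j-j'|}$. By \eqref{eq:coef}, each row of $\Gamma-I$ has absolute sum at most
\[
2\sum_{r\ge1}(700R^{-r})^q\le\frac{1400}{R-1}<\frac12 .
\]
Thus $\Gamma$ is invertible and $\|\Gamma^{-1}\sigma\|_\infty\le2$. The vector $w=K^{-q}\sum_{j,a}(\Gamma^{-1}\sigma)_{ja}w^{ja}$ has the required responses. By disjointness of the supports and \eqref{eq:coef}, $\|w\|_\infty\le2\cdot700^qK^{-q}\le1$.
\end{proof}

\subsection{Reduction to Testing}

\begin{lemma}[Dense and sparse families]\label{lem:test}
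Take $q$ and $P$ from Lemma~\ref{lem:interp}, and put $\chi=K^{-q}$. Then
\[
\Ec\gtrsim\min\Big\{\frac{\chi^2}s,\ \frac{s\log Q}N\Big\}
\]
for positive integers $s$ and $Q$ in either of these cases:
\begin{enumerate}
\item[(i)] $Q=2$ and $s=n'P'$, for integers $1\le n'\le n$ and $1\le P'\le P$;
\item[(ii)] $Q\ge2$ and $sQ\le P$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (ii), put $n'=1$. Draw $\sigma\in\{\pm1\}^P$ and $\iota\in\{1,\dots,n'\}$ uniformly and independently. Take $w=w(\sigma)$ from Lemma~\ref{lem:interp}, set $u_i=w_ie_\iota$ for $1\le i\le k$, and set all other entries of $X$ to zero.

Let $\theta_1,\dots,\theta_P\in\R^n$ satisfy $\sum_a\|\theta_a\|\le1$. Take $A=\operatorname{diag}(\alpha_a)$ and $D=0$. Let row $a$ of $B$ be $\theta_a^\top/\|\theta_a\|^{1/2}$, or zero if $\theta_a=0$. Let column $a$ of $C$ be $-\|\theta_a\|^{1/2}e_1$. This system belongs to $\Hc$ and predicts $f(X)e_1$, where
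\begin{equation}\label{eq:family}
f(X)=\chi\sum_a\sigma_a\langle\theta_a,e_\iota\rangle\in[-1,1].
\end{equation}

Form $s$ blocks of $Q$ functions each, written $\phi_{j1},\dots,\phi_{jQ}$ for $1\le j\le s$. In case (i), the blocks are the pairs $\pm\sqrt{n'}\,\sigma_a\mathbf 1[\iota=i]$ for $a\le P'$ and $i\le n'$. In case (ii), they are disjoint sets of $Q$ coordinates of $\sigma$. In $L_2$, every function has norm one, different blocks are orthogonal, and distinct functions in one block have squared distance at least $2$.

For $\omega\in\{1,\dots,Q\}^s$, let $f_\omega=\eta\sum_j\phi_{j\omega_j}$. In both cases $f_\omega$ has the form \eqref{eq:family} with $\sum_a\|\theta_a\|=s\eta/\chi$. Write $\kl$ for the binary relative entropy, and choose
\[
c_0=\inf_{0<x\le1/2}\frac{\kl(3/4,x)}{\log(1/x)}>0,\qquad
\eta^2=\min\Big\{\frac{\chi^2}{s^2},\ \frac{c_0^2\log Q}{2N}\Big\}.
\]
Under $\Dc_\omega$, let $Y\in\{\pm e_1\}$ have conditional mean $f_\omega(X)e_1$. This conditional mean is realized in $\Hc$. The excess risk of any $\hat h$ is therefore its squared $L_2$ distance from $f_\omega e_1$.

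Given a learner, let $f_{\hat\omega}e_1$ be a member of the family nearest to $\hat h$ in $L_2$. Draw $\omega$ uniformly, and let $p$ be the probability that $\hat\omega$ and $\omega$ agree in more than $3s/4$ places. Let $p_0$ be the same probability when the labels are replaced by independent fair signs times $e_1$. In that experiment the number of agreements is binomial with parameters $s$ and $1/Q$. Hence $0<p_0\le1/2$, and Chernoff's bound gives $p_0\le e^{-s\,\kl(3/4,1/Q)}\le Q^{-c_0s}$.

A sign with mean $f$ has relative entropy at most $f^2$ with respect to a fair sign. By data processing,
\[
\kl(p,p_0)\le Ns\eta^2\le\tfrac12c_0^2s\log Q .
\]
If $p\ge3/4$, the left side would be at least $\kl(3/4,p_0)\ge c_0^2s\log Q$. So $p<3/4$. For some $\omega$, therefore, $\hat\omega$ is wrong in at least $s/4$ places with probability greater than $1/4\ge\delta$. On that event $\|f_{\hat\omega}-f_\omega\|_{L_2}^2\ge s\eta^2/2$. By the choice of $\hat\omega$ and the triangle inequality, the excess risk is then at least $s\eta^2/8$.
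\end{proof}

\subsection{The Three Terms}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
It suffices to bound $\Ec$ below by each of the three terms, capped at one.

\emph{Estimation when $nL\le\sqrt N$.} Put $q_*=\log(e\sqrt N/(nL))$ and $q=\lceil q_*/\log(eK)\rceil\asymp q_*$. Use Lemma~\ref{lem:test}(i) with $s=nP\asymp n\nu(q_*)$. Since $qK^q\le(eK)^q\le eKe^{q_*}$,
\[
s\lesssim nLq=e\sqrt N\,qe^{-q_*}\lesssim\chi\sqrt N .
\]
Thus $\chi^2/s\gtrsim s/N$, and $\Ec\gtrsim s/N\asymp\psi$.

\emph{Estimation when $nL>\sqrt N$.} Take $q=1$, so that $P\asymp L$ and $\chi\asymp1$. Let $P'=\min\{P,\lceil\sqrt N\rceil\}$ and $n'=\min\{n,\lceil\sqrt N/P'\rceil\}$. Then $n'P'\le3\sqrt N$. Moreover, either $n'P'\ge\sqrt N$ or $n'P'=nP\gtrsim\sqrt N$. Lemma~\ref{lem:test}(i) gives $\Ec\gtrsim N^{-1/2}$. This suffices when $L/\sqrt N$ is below any fixed absolute constant.

When $L/\sqrt N$ exceeds a large enough absolute constant, take $s=\lceil1/\psi\rceil\le2\sqrt N$ and $Q=\lfloor P/s\rfloor$. Then $Q\ge2$ and $\log Q\gtrsim\log(e+L/\sqrt N)=N\psi^2$. Lemma~\ref{lem:test}(ii) gives $\Ec\gtrsim\min\{1/s,s\psi^2\}\gtrsim\min\{1,\psi\}$.

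\emph{Look-back.} Let $\alpha$ attain the maximum defining $\beta$, and let $\sigma$ be a fair sign. Set $Y=\sigma e_1$ and $u_i=\sigma e_1$ for $i>k$, with all other entries of $X$ zero. A predictor with look-back $k$ sees only zeros, so its risk is at least $1$. The system $(\alpha,e_1^\top,-e_1,0)$ predicts $\beta\sigma e_1$ and has risk $(1-\beta)^2\le1-\beta$. Hence $\Ec\ge\beta$.

\emph{Confidence.} If $\delta>1/16$, then $\log(1/\delta)/N\lesssim\psi$ and there is nothing further to prove. Otherwise put $\eta^2=\min\{1/4,\log(1/\delta)/(12N)\}$. Set $u_0=e_1$ and all other entries of $X$ to zero. Let $Y\in\{\pm e_1\}$ have mean $\eta e_1$ or $-\eta e_1$. These means are predicted by $A=B=C=0$ and $D=\pm\eta e_1e_1^\top$.

The relative entropy between the two laws is $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$. By the Bretagnolle--Huber inequality \citep[Theorem 2.2]{tsybook}, every test between them errs, under one of the two, with probability at least
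\[
\tfrac14e^{-3N\eta^2}\ge\tfrac14\delta^{1/4}>\delta .
\]
Apply this to the sign of the first coordinate of $\hat h$. A wrong sign gives excess risk at least $\eta^2$, so $\Ec\gtrsim\min\{1,\log(1/\delta)/N\}$.
\end{proof}

\end{document}
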